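# COUPLING OF STRONGLY MIXING RANDOM VECTORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be a random vector in $\mathbb R^D$ with a moment of order $q$, and let $\alpha$ be its strong mixing coefficient with a random element $V$. We determine, up to constants, how closely $S$ can be approximated in $L_p$ by a copy that is independent of $V$. The worst-case error is $\alpha^r$, where $r=\min\{1/p-1/q,\,2/D\}$. When the two exponents coincide it is $(\alpha^2\log(1/\alpha))^{1/D}$, with one exception on the line. This is the vector form of the coupling step used for local polynomial estimators in time series. For bounded vectors and $D\ge3$, the logarithm disappears if $\alpha$ is replaced by the maximal correlation. It follows that the logarithm in the Fournier–Guillin bound for empirical measures at the critical exponent $p=D/2$ is unnecessary for every $D\ge3$.

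*Key words and phrases:* Strong mixing, coupling, local polynomials, Wasserstein distance, empirical measure, optimal rates of approximation.

## 1. Introduction

Let $(\boldsymbol X_i,Y_i)$, $i\in\mathbb Z$, be a strongly mixing stationary series in $\mathbb R^d\times\mathbb R$ with regression function $\theta$. Truong (1994) proved that local polynomials of degree $k-1$ attain the rates of Stone (1982) for such data. With bandwidth $\delta$ and the usual notation for multi-indices, the random part of the fit at $\boldsymbol x$ is built from the block sums

$$
S=\Big(\sum_{i\in\text{block}}1_{\{\|\boldsymbol X_i-\boldsymbol x\|\le\delta\}}\frac{(\boldsymbol X_i-\boldsymbol x)^\beta}{\delta^{[\beta]}}\,(Y_i-\theta(\boldsymbol X_i))\Big)_{[\beta]<k}. \tag{1.1}
$$

These are vectors of dimension $D=\binom{d+k-1}{d}$. To obtain the uniform rate, Truong truncates them and replaces each by a copy independent of the earlier blocks. His tool (Lemma 5.5 there) is a theorem of Bradley (1983) on real random variables, so it is applied to one coordinate at a time. This suffices for the rate, but it does not produce a copy of the vector. The present paper asks what it costs to couple the whole vector, and how that cost depends on $D$.

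On the line, Rio (1995) and Peligrad (2002) obtained couplings with $L_1$ error of order $\alpha^{1-1/q}$ under a moment of order $q$; see also Dedecker and Prieur (2004). Berkes and Philipp (1979) approximated vectors through characteristic functions, and Dehling (1983) showed that strong mixing does not suffice in infinite dimensions. The closest result for vectors is Theorem 1 of Bradley (1983): given a partition into $N$ cells, $S$ and its copy can be made to fall in the same cell except with probability $(8N)^{1/2}\alpha$. For bounded $S$, optimizing the partition gives an $L_p$ error of order $\alpha^{1/(p+D/2)}$. It will be shown that the correct exponent is $1/\max\{p,D/2\}$, and the exact order, including logarithms, will be found for all $D$, $p$ and $q$.

Away from the critical exponents, the upper bounds follow by combining an estimate of Bradley's type with the dyadic method of Dereich *et al.* (2013) and Fournier and Guillin (2015). At $p=D/2$ that method loses a full logarithm. The main new tool is a transport inequality, valid for $p>1$ and arbitrary measures on a cube, in which the usual sum over scales is replaced by a maximum.

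Two examples indicate the scope of the results.

*Example 1 (Local polynomial blocks).* Let $d=1$, so that $D=k$, and suppose the vectors (1.1) are bounded and separated by $u$ time units. They can be replaced by independent vectors with $L_2$ error, relative to their bound, of order $\alpha(u)^{1/2}$ for local constant, linear and quadratic fits. The order is $\alpha(u)^{1/2}\log^{1/4}(1/\alpha(u))$ for cubic fits and $\alpha(u)^{2/k}$ for $k\ge5$. No inequality based only on the dimension, the bound and the mixing coefficient can do better.

*Example 2 (Empirical measures).* Let $V$ be a random sample of size $n$ from $\mu$, and let $S$ be a member of the sample chosen at random. Given $V$, the law of $S$ is the empirical measure $\hat\mu_n$. Coupling $S$ therefore amounts to transporting $\hat\mu_n$ to $\mu$. For the cost $|x-y|^{D/2}$, the best general bound known to us is $n^{-1/2}\log n$ (Fournier and Guillin (2015), Fournier (2023)). For the uniform law and $D\ge3$ the logarithm is known to be unnecessary (Ledoux (2019)). It will be removed here for every law with a moment of order greater than $D$.

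Section 2 defines the approximations. The rates are stated in Section 3 and discussed in Section 4. Section 5 contains the proofs.

## 2. Independent approximations

Write $|x|=\max_i|x_i|$ for $x\in\mathbb R^D$; another norm would change only the constants. Set $\|S\|_q=(E|S|^q)^{1/q}$, with the usual meaning for $q=\infty$. Let $V$ take values in a Borel space, and put

$$
\alpha(V,S)=\sup\{|P(A\cap B)-P(A)P(B)|:A\in\sigma(V),\ B\in\sigma(S)\}.
$$

Let $\rho(V,S)$ be the supremum of the correlations between square integrable functions of $V$ and of $S$. Then $4\alpha(V,S)\le\rho(V,S)\le1$.

Let $U$ be uniform on $(0,1)$ and independent of $(V,S)$. An *independent approximation* of $S$ is a vector $W=\varphi(V,S,U)$ that has the law of $S$ and is independent of $V$. For $p>0$, let $\varepsilon_p(V,S)$ be the infimum of $\|S-W\|_p$ over such $W$.

Denote by $\mu$ the law of $S$ and by $\nu$ its conditional law given $V$. Set

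$$
\mathcal T_p(\nu,\mu)=\inf_\pi\int|x-y|^p\,\pi(dx,dy),
$$

where $\pi$ ranges over the couplings of $\nu$ and $\mu$. If $\|S\|_p<\infty$, then

$$
\varepsilon_p(V,S)^p=E\,\mathcal T_p(\nu,\mu), \tag{2.1}
$$

and the infimum over $W$ is attained. This principle goes back to Rüschendorf (1985). Indeed, the conditional law of $(S,W)$ given $V$ is always a coupling of $\nu$ and $\mu$. Conversely, an optimal coupling can be selected measurably in $V$ (Villani (2009), Corollary 5.22) and then sampled by means of $U$.

For $0<p<q\le\infty$ and $0<a\le1/4$, the worst-case error is

$$
\Lambda(a)=\sup\{\varepsilon_p(V,S):\ \alpha(V,S)\le a,\ \|S\|_q\le1\}.
$$

Suppose that $\alpha((S_1,\dots,S_{j-1}),S_j)\le a$ for each $j$. Construct $W_j$ with $V=(S_1,\dots,S_{j-1})$ and a fresh uniform variable $U_j$. Then $W_j$ is independent of $(S_i,U_i)_{i<j}$, which determines $W_1,\dots,W_{j-1}$. Hence the $W_j$ are independent, and $\|S_j-W_j\|_p\le\Lambda(a)\|S_j\|_q$. This is the form used in Example 1.

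## 3. Optimal rates of approximation

The letters $c$ and $C$ denote positive constants depending only on $D$, $p$ and $q$. The notation $A\asymp B$ means $cB\le A\le CB$.

THEOREM 3.1. *Let $D\ge1$, $0<p<q\le\infty$ and $0<a\le1/4$.*

(i) *If $1/p-1/q\ne2/D$, then*
$$\Lambda(a)\asymp a^{\min\{1/p-1/q,\;2/D\}}.$$

(ii) *If $1/p-1/q=2/D$ and $(D,q)\ne(1,\infty)$, then*
$$\Lambda(a)\asymp\big(a^2\log(1/a)\big)^{1/D}.$$

(iii) *If $D=1$, $p=1/2$ and $q=\infty$, then*
$$\Lambda(a)\asymp\big(a\log(1/a)\big)^2.$$

The remaining results concern the exponent $p=D/2$. A restriction on the tails is needed.

CONDITION 1. $\displaystyle I(\mu)=\int_0^\infty t^{D/2-1}\mu(|x|>t)^{1/2}\,dt<\infty$.

By Markov's inequality, $I(\mu)\le C\|S\|_q^{D/2}$ whenever $q>D$.

THEOREM 3.2. *Suppose that $D\ge3$ and Condition 1 holds. Then $S$ has an independent approximation $W$ such that*
$$E|S-W|^{D/2}\le C\,I(\mu)\,\rho(V,S).$$

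Now let $S_i$, $i\in\mathbb Z$, be a stationary series with marginal law $\mu$, and let $\hat\mu_n$ be the empirical measure of $S_1,\dots,S_n$. Only the dependence between pairs of observations is restricted.

CONDITION 2. $\displaystyle \kappa=1+2\sum_{j\ge1}\rho(S_0,S_j)<\infty$.

THEOREM 3.3. *Suppose that $D\ge3$ and Conditions 1 and 2 hold. Then*
$$E\,\mathcal T_{D/2}(\hat\mu_n,\mu)\le C\,I(\mu)\,(\kappa/n)^{1/2},\qquad n\ge1.$$

In particular, for a random sample from any law on $[0,1]^4$, the expected squared quadratic Wasserstein distance is at most $Cn^{-1/2}$, with $C$ absolute.

## 4. Discussions

For bounded vectors and $D\ge3$, the critical cost $E|S-W|^{D/2}$ is of order $\alpha\sqrt{\log(1/\alpha)}$ in terms of one coefficient and of order $\rho$ in terms of the other. The difference arises because strong mixing lets $V$ choose at random the scale on which it disturbs $S$; see construction (c) in Section 5.1.

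The orders in Theorems 3.2 and 3.3 are exact, by construction (b) and by a two-point law respectively. The restriction $D\ge3$ is also necessary in Theorem 3.2. For $D=1$ this is shown by construction (d). For $D=2$, Example 2 has $\rho=n^{-1/2}$, while the uniform law costs $(n^{-1}\log n)^{1/2}$ by Ajtai *et al.* (1984).

Stationarity does not improve Theorem 3.1. Given independent copies $(V_i,S_i)$ of any pair $(V,S)$, consider the stationary series $(S_i,V_{i+u})$. Its past up to time $0$ and its future from time $u$ are linked only through $(V_u,S_u)$. Its mixing coefficient at lag $u$ is therefore $\alpha(V,S)$, and the error in making $S_u$ independent of the past is $\varepsilon_p(V,S)$.

We mention three questions that remain open.

1. The lower bounds range over all laws of $S$. What is the order of the error for a prescribed law, such as that of a particular block sum (1.1)?
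2. How do the best constants grow with $D$? This matters when the degree of the fit or the number of lags increases with the sample size.
3. On a general bounded metric space, is the worst coupling cost at $\rho=n^{-1/2}$ comparable to the worst cost of transporting an empirical measure of size $n$?

## 5. Proofs

Throughout, $\Delta=\nu-\mu$ and $K=[0,1)^D$. Let $\mathcal D_j$ be the partition of $K$ into half-open cubes of side $2^{-j}$, called cubes of level $j$. A dyadic cube $Q$ has side $\ell_Q$, volume $|Q|$ and parent $\hat Q$. For measures on $K$, set

$$
H(Q)=\ell_Q^{\,p-D}\sum_{Q'\text{ child of }Q}|\Delta(Q')|,\qquad
G(L)=\sum_{Q\supsetneq L}(\ell_L/\ell_Q)^{p-1}H(Q).
$$

The classical dyadic bound for $\mathcal T_p(\nu,\mu)$ is $C\int_K\sum_{Q\ni z}H(Q)\,dz$. The first lemma improves it.

LEMMA 5.1. *Let $p>1$ and $J\ge1$, and let $\mu,\nu$ be probability measures on $K$. There is a constant $c_1=c_1(D,p)$ such that*

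$$
\mathcal T_p(\nu,\mu)\le2^{1-Jp}+\max_{\mathcal L}\sum_{L\in\mathcal L}\big\{c_1|L|\,G(L)-\ell_L^{\,p}\mu(L)\big\}, \tag{5.1}
$$

*where $\mathcal L$ ranges over the partitions of $K$ into dyadic cubes of level at most $J$. Consequently,*

$$
\mathcal T_p(\nu,\mu)\le2^{1-Jp}+C\int_K\ \max_{Q\ni z,\ \ell_Q>2^{-J}}H(Q)\,dz. \tag{5.2}
$$

PROOF. By Kantorovich duality (Villani (2009), Theorem 5.10), $\mathcal T_p(\nu,\mu)$ is the supremum of $\int f\,d\nu-\int g\,d\mu$ over continuous functions on $[0,1]^D$ satisfying

$$
f(x)-g(y)\le|x-y|^p. \tag{5.3}
$$

Fix such a pair and subtract $2^{1-Jp}$ from $f$. This preserves (5.3) and accounts for the first term of (5.1). We shall insert between $f$ and $g$ a step function with small jumps.

Put $f_Q=\sup_Qf$ and $g_Q=\inf_Qg$, and call $Q$ *separated* if $g_Q-f_Q\ge\ell_Q^{\,p}$. After the subtraction, every cube of level $J$ is separated. The maximal separated cubes therefore form a partition $\mathcal L$ of the required kind. If $\mathcal L=\{K\}$, then $\int f\,d\nu-\int g\,d\mu\le-1$, which is the value of the corresponding sum in (5.1).

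Otherwise, let $u$ take on $L\in\mathcal L$ the value

$$
u_L=\min\{f_{\hat L},\ g_L-\ell_L^{\,p}\}.
$$

Then $f\le u\le g-\ell_L^{\,p}$ on $L$, so that

$$
\int f\,d\nu-\int g\,d\mu\le\int u\,d\Delta-\sum_{L\in\mathcal L}\ell_L^{\,p}\mu(L). \tag{5.4}
$$

By (5.3), $0\le f_{\hat L}-u_L\le(2^p+1)\ell_L^{\,p}$. Suppose that the closures of $L,L'\in\mathcal L$ meet, and put $\ell=\max\{\ell_L,\ell_{L'}\}$. The union of their parents has diameter at most $4\ell$, and neither parent is separated. Hence

$$
f_{\hat L}\le g_{\hat L'}+(4\ell)^p\le f_{\hat L'}+(2\ell)^p+(4\ell)^p,
$$

and the same holds with $L$ and $L'$ interchanged. It follows that

$$
|u_L-u_{L'}|\le C\ell^p. \tag{5.5}
$$

Let $\mathcal I$ be the family of dyadic cubes that strictly contain a member of $\mathcal L$, and let $\bar u_Q$ be the Lebesgue average of $u$ over $Q$. For $Q\in\mathcal I$, pass from one uniform point of $Q$ to an independent one by changing one coordinate at a time. Each change in $u$ is bounded by the variation of $u$ on a uniformly chosen line through $Q$ parallel to that axis. Thus $|Q|^{-1}\int_Q|u-\bar u_Q|$ is at most $\ell_Q^{1-D}$ times the sum, over the interfaces of $\mathcal L$ inside $Q$, of the jump of $u$ times the area of the interface. Charge each interface to the larger of its two cubes. The boundary of $L$ has area $2D\ell_L^{D-1}$, so (5.5) gives, for every child $Q'$ of $Q$,

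$$
|\bar u_{Q'}-\bar u_Q|\le\frac{2^D}{|Q|}\int_Q|u-\bar u_Q|\le c_1\ell_Q^{1-D}\sum_{L\in\mathcal L,\,L\subset Q}\ell_L^{\,D-1+p}.
$$

Since $\Delta(K)=0$, telescoping yields

$$
\int u\,d\Delta=\sum_{Q\in\mathcal I}\ \sum_{Q'\text{ child of }Q}(\bar u_{Q'}-\bar u_Q)\Delta(Q')\le c_1\sum_{L\in\mathcal L}|L|\,G(L).
$$

Together with (5.4), this proves (5.1). Because $p>1$, we have $G(L)\le C\max_{Q\supsetneq L}H(Q)$, and (5.2) follows. □

The next lemma converts the mixing coefficient into a quadratic bound. It uses Grothendieck's theorem in the following form (Pisier (2012), Theorem 2.1; the real Grothendieck constant is less than $2$). If a real matrix $A$ satisfies $|g'Af|\le M\|g\|_\infty\|f\|_\infty$ for all vectors $f,g$, then there are probability vectors $w,\lambda$ such that $|g'Af|\le2M\|g\|_{L_2(w)}\|f\|_{L_2(\lambda)}$ for all $f,g$.

LEMMA 5.2. *Suppose that $V$ and $S$ take finitely many values and $\alpha(V,S)\le a$. There is a probability measure $\lambda$ on the range of $S$ such that, for every countable family of complex functions $f_i$,*

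$$
E\Big(\sum_i\Big|\int f_i\,d\Delta\Big|^2\Big)^{1/2}\le8a\Big(\sum_i\int|f_i|^2\,d\lambda\Big)^{1/2}.
$$

PROOF. Separating real and imaginary parts, we may take the $f_i$ real. Put $A_{vs}=P(V=v,S=s)-P(V=v)P(S=s)$. Then $g'Af=\mathrm{Cov}(g(V),f(S))$, so the covariance inequality for bounded variables allows $M=4a$. By Grothendieck's theorem, $(Af)_v=0$ whenever $w_v=0$, and

$$
\sum_{v:\,w_v>0}(Af)_v^2/w_v\le64a^2\int f^2\,d\lambda.
$$

The left side of the asserted inequality equals $\sum_v\{\sum_i(Af_i)_v^2\}^{1/2}$. Apply the Cauchy–Schwarz inequality with weights $w_v$. □

We also need the classical bound. Let $B_0=(-1,1]^D$ and $B_n=2^nB_0\setminus2^{n-1}B_0$ for $n\ge1$. Let $\mathcal P_{n,j}$ be the partition of $B_n$ obtained by cutting $2^nB_0$ into $2^{jD}$ equal cubes.

LEMMA 5.3. *For $p>0$ and probability measures $\mu,\nu$ on $\mathbb R^D$,*

$$
\mathcal T_p(\nu,\mu)\le C\sum_{n\ge0}2^{np}\sum_{j\ge0}2^{-jp}\sum_{F\in\mathcal P_{n,j}}|\Delta(F)|.
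$$

PROOF. Combine Lemmas 5 and 6 of Fournier and Guillin (2015). □

### 5.1 *Proof of Theorem* 3.1

The function $\Lambda$ is bounded and nondecreasing, and it is positive by construction (a) below. It is therefore enough to consider small $a$.

*A reduction.* In proving the upper bounds we may assume that $S$ and $V$ take finitely many values. To see this, round the coordinates of $S$ toward zero to multiples of $1/m$, and replace the result by $0$ when $|S|>m$. This increases neither $|S|$ nor $\alpha$, and the rounded vectors converge to $S$ in $L_p$. Their costs (2.1) converge to that of $S$, because $(E\mathcal T_p)^{1/\max\{p,1\}}$ satisfies the triangle inequality.

When $S$ has finite range, replace $V$ by a finite-valued function of $V$ that records the probability vector $\nu$ to within $1/m$ in each coordinate. This does not increase $\alpha$, and it changes each coordinate of $\nu$ by at most $1/m$. The costs again converge, since $\mathcal T_p(\cdot,\mu)$ is continuous on the simplex.

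Now take $\lambda$ from Lemma 5.2, and set $t_n=\mu(B_n)$ and $s_n=8a\lambda(B_n)^{1/2}$. Then $\sum s_n^2=64a^2$ and $E|\Delta(F)|\le8a\lambda(F)^{1/2}$. Lemma 5.3 and the Cauchy–Schwarz inequality give

$$
E\mathcal T_p(\nu,\mu)\le C\sum_{n\ge0}2^{np}I_n,\qquad I_n=\sum_{j\ge0}2^{-jp}\min\{t_n,\,2^{jD/2}s_n\}. \tag{5.6}
$$

*Upper bounds for $q<\infty$.* Put $y_n=2^{nq}t_n$ and $\gamma_0=1-p/q$. The moment bound gives $\sum y_n\le C$. Let $N$ be the least integer with $2^{-Nq}\le a$. Since $I_n\le Ct_n$, the terms of (5.6) with $n>N$ contribute at most $Ca^{\gamma_0}$.

Suppose that $0<\gamma<1$ and $\gamma\le2p/D$. Bound $2^{-jp}$ by $2^{-\gamma jD/2}$, and split the sum defining $I_n$ where the two arguments of the minimum cross. This gives $I_n\le Ct_n^{1-\gamma}s_n^\gamma$. The terms with $n\le N$ thus contribute at most

$$
C\sum_{n\le N}2^{nq(\gamma-\gamma_0)}y_n^{1-\gamma}s_n^\gamma. \tag{5.7}
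$$

If $2p/D<\gamma_0$, take $\gamma=2p/D$. Then (5.7) is at most $Ca^{2p/D}$. If $2p/D>\gamma_0$, take $\gamma_0<\gamma<\min\{1,2p/D\}$. Then (5.7) is at most $C2^{Nq(\gamma-\gamma_0)}a^\gamma\le Ca^{\gamma_0}$. If $2p/D=\gamma_0$, take $\gamma=\gamma_0$. Hölder's inequality then bounds (5.7) by

$$
C\Big(\sum y_n\Big)^{1-\gamma}\Big(\sum s_n^2\Big)^{\gamma/2}(N+1)^{\gamma/2}\le C\big(a^2\log(1/a)\big)^{p/D}.
$$

Taking $p$-th roots gives the required bounds.

*Upper bounds for $q=\infty$.* Here $t_n=0$ for $n\ge2$, so (5.6) is at most $C\sum_j2^{-jp}\min\{1,2^{jD/2}a\}$. This is of order $a$ for $p>D/2$, of order $a^{2p/D}$ for $p<D/2$, and of order $a\log(1/a)$ for $p=D/2$. The upper bounds in (i) and (iii) follow. It remains to show that

$$
E\mathcal T_{D/2}(\nu,\mu)\le Ca\sqrt{\log(1/a)},\qquad D\ge2. \tag{5.8}
$$

After a translation and a change of scale, $S$ takes values in $K$.

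Let $D\ge3$, so that $p=D/2>1$. Then $|Q|H(Q)^2\le2^D\sum_{Q'}\Delta(Q')^2$, the sum being over the children of $Q$. Bound the maximum in (5.2) by the root of the sum of squares, and apply Jensen's inequality to the integral. We obtain

$$
\mathcal T_p(\nu,\mu)\le2^{1-Jp}+C\Big(\sum_{j=1}^J\sum_{Q\in\mathcal D_j}\Delta(Q)^2\Big)^{1/2}.
$$

By Lemma 5.2, the expectation is at most $2^{1-Jp}+Ca\sqrt J$. The least $J$ with $2^{-Jp}\le a$ gives (5.8).

For $D=2$ we use the smoothing argument of Bobkov and Ledoux (2021). The cost $\mathcal T_1(\nu,\mu)$ is the supremum of $\int f\,d\Delta$ over $1$-Lipschitz functions $f$ on $[0,1]^2$. Extend $f$ by reflection to a function of period $2$ in each variable. By Parseval's identity, its Fourier coefficients satisfy $\sum_{\omega\in\mathbb Z^2}|\omega|^2|\hat f_\omega|^2\le C$. Convolution with $N(0,a^2I)$ changes $f$ by at most $Ca$, and multiplies $\hat f_\omega$ by a positive factor not exceeding $e^{-a^2|\omega|^2}$. Therefore

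$$
\mathcal T_1(\nu,\mu)\le Ca+C\Big(\sum_{\omega\ne0}\frac{e^{-2a^2|\omega|^2}}{|\omega|^2}\Big|\int e^{i\pi\omega\cdot x}\,\Delta(dx)\Big|^2\Big)^{1/2}.
$$

The weights sum to at most $C\log(1/a)$, so Lemma 5.2 gives (5.8).

*Lower bounds.* Apart from (a), each construction specifies a random probability measure $\nu$. We take $V$ to consist of its random ingredients and draw $S$ from $\nu$. Then $\mu=E\nu$ and $\alpha(V,S)=\frac12\sup_BE|\Delta(B)|$.

Let $\chi_Q$ equal $1$ on the half of $Q$ with the smaller first coordinate, $-1$ on the other half, and $0$ outside $Q$. With independent symmetric signs $\eta_Q$, put $\xi_j=\sum_{Q\in\mathcal D_j}\eta_Q\chi_Q$. The $\chi_Q$ are orthogonal and have mean zero. Bessel's inequality gives, for $f\in L_2(K)$,

$$
E\Big(\int_Kf\xi_j\Big)^2=2^{-jD}b_j(f)^2,\qquad\text{where }\ \sum_jb_j(f)^2\le\int_Kf^2-\Big(\int_Kf\Big)^2. \tag{5.9}
$$

Let $\nu_j$ have density $1+\xi_j$ on $K$. It vanishes on one half of each cube of level $j$. Shrink each of these halves by the factor $1/2$ about its center. The resulting *cores* have total volume $2^{-D-1}$ and lie at distance at least $2^{-j-3}$ from the complement of the empty halves. Hence, for $\mu$ uniform on $K$,

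$$
\mathcal T_p(\nu_j,\mu)\ge c\,2^{-jp}. \tag{5.10}
$$

(a) Let $V=S$, where $S=(a^{-1/q},0,\dots,0)$ with probability $a$ and $S=0$ otherwise. Then $\|S\|_q=1$ and $\alpha(V,S)\le a$. Every independent approximation has $E|S-W|^p=2(1-a)a^{1-p/q}$. Thus $\Lambda(a)\ge a^{1/p-1/q}$.

(b) Take $\nu=\nu_j$, where $j$ is the least integer with $2^{-jD/2}\le a$. By (5.9), $\alpha(V,S)\le\rho(V,S)\le a$. By (5.10), $\Lambda(a)\ge ca^{2/D}$. Together with (a), this completes (i).

(c) Let $q=\infty$ and $p=D/2$. Let $J$ be the largest integer with $a\sum_{0\le j<J}2^{jD/2}\le1$, so that $J\asymp\log(1/a)$. Take $\nu=\nu_j$ with probability $aJ^{-1/2}2^{jD/2}$ for $0\le j<J$, and take $\nu$ uniform with the remaining probability. By (5.9) and (5.10),

$$
E|\Delta(B)|\le aJ^{-1/2}\sum_{j<J}b_j(1_B)\le a,\qquad E\mathcal T_p(\nu,\mu)\ge ca\sqrt J.
$$

This completes (ii) for $q=\infty$.

(d) Let $D=1$, $p=1/2$ and $q=\infty$, with $J$ as in (c). Let $\nu$ have the nonnegative density $1+a\sum_{j<J}2^{j/2}\xi_j$. By (5.9), $\alpha(V,S)\le\rho(V,S)\le a$. As is customary in matching problems, we use a test function containing every scale:

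$$
f(x)=\sum_{j<J}2^{-j/2}\sum_{Q\in\mathcal D_j}\eta_Q1_Q(x)\sin(2\pi2^jx).
$$

Each inner sum is bounded by $1$ and has Lipschitz constant $2\pi2^j$. Hence $|f(x)-f(y)|\le C|x-y|^{1/2}$, and $\int f\,d\Delta\le C\mathcal T_{1/2}(\nu,\mu)$. Independence of the signs gives $E\int f\,d\Delta=2aJ/\pi$. This completes (iii).

(e) Let $q<\infty$ and $\gamma=2p/D=1-p/q$. Let $J$ now be the largest integer with $2^{-(J+1)q}\ge a\sqrt J$, so that again $J\asymp\log(1/a)$. For $1\le n\le J$, put $t_n=2^{-(n+1)q}/J$. Since $t_n\ge aJ^{-1/2}$, there is an integer $j_n\ge0$ such that

$$
2^{-D/2}aJ^{-1/2}\le t_n2^{-j_nD/2}\le aJ^{-1/2}.
$$

Let $\nu$ give weight $t_n$ to a copy of $\nu_{j_n}$ carried affinely onto $[2^n,2^{n+1})^D$, using independent signs for different $n$. Place the remaining mass at the origin. Then $E|S|^q\le1$, and (5.9) gives

$$
E\Delta(B)^2\le\sum_nt_n^22^{-j_nD}\le a^2.
$$

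The cores of the $n$-th copy have $\mu$-mass $2^{-D-1}t_n$ and lie at distance at least $2^{n-j_n-3}$ from the support of $\nu$. Consequently,

$$
\mathcal T_p(\nu,\mu)\ge c\sum_{n=1}^Jt_n2^{(n-j_n)p}\ge c\,(aJ^{-1/2})^\gamma\sum_{n=1}^J2^{np}t_n^{p/q}\ge c\,a^\gamma J^{\gamma/2}.
$$

This completes (ii). □

The argument for (5.8) discarded the negative term in (5.1). Under a second moment bound, that term removes the logarithm.

LEMMA 5.4. *Let $D\ge3$ and $p=D/2$. Let $\mu$ and $\lambda$ be fixed probability measures on $K$, and let $\nu$ be a random one. If $E\Delta(Q)^2\le\sigma^2\lambda(Q)$ for every dyadic cube $Q$, then $E\mathcal T_p(\nu,\mu)\le C\sigma$.*

PROOF. We may assume $\sigma>0$. Set

$$
m_Q=\frac{\mu(Q)}{|Q|^{1/2}},\qquad e_Q=\sigma\max_{Q'\supseteq Q}\Big(\frac{\lambda(Q')}{|Q'|}\Big)^{1/2},\qquad e(z)=\sup_{Q\ni z}e_Q.
$$

The set $\{e>\sigma t\}$ is a disjoint union of cubes with $\lambda(Q)>t^2|Q|$, so its volume is at most $t^{-2}$. Hence

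$$
\int_Ke(z)\,dz\le2\sigma. \tag{5.11}
$$

The hypothesis gives $EH(Q)^2\le2^De_Q^2$. The numbers $e_Q$ do not decrease on passing to subcubes, and $p>1$, so Minkowski's inequality gives

$$
EG(Q)^2\le Ce_Q^2. \tag{5.12}
$$

Fix $J$. The sum in (5.1) equals $\sum_{L\in\mathcal L}|L|\{c_1G(L)-m_L\}$. Call a cube $Q$ *heavy* if its level is at most $J$ and $m_{Q'}>e_{Q'}$ for every dyadic $Q'\supseteq Q$. Let $\mathcal R$ consist of the maximal cubes of level at most $J$ that are not heavy. These cubes are nonrandom and disjoint, and they satisfy $m_R\le e_R$. Every member of any partition $\mathcal L$ is either heavy or contained in some $R\in\mathcal R$.

*Cubes that are not heavy.* For $R\in\mathcal R$ and every $\mathcal L$,

$$
\begin{aligned}
\sum_{L\in\mathcal L,\,L\subseteq R}|L|\,G(L)&\le|R|\,G(R)+\sum_{Q\subseteq R}|Q|\,H(Q)\\
&\le|R|\,G(R)+C|R|^{1/2}\{\nu(R)+\mu(R)\}.
\end{aligned}
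$$

The last expression does not depend on $\mathcal L$. Moreover,

$$
E\nu(R)+\mu(R)\le2\mu(R)+\sigma\lambda(R)^{1/2}\le3|R|^{1/2}e_R.
$$

By (5.11) and (5.12), these cubes contribute at most $C\sum_R|R|e_R\le C\sigma$ to the expected maximum in (5.1).

*Heavy cubes.* Suppose there is a heavy cube, so that $K$ is heavy. Since $x-m\le x^2/m$ for $m>0$, (5.12) shows that the heavy cubes contribute at most

$$
C\sum_{Q\text{ heavy}}|Q|\,e_Q^2/m_Q \tag{5.13}
$$

to the expected maximum. Let $v(z)$ be the volume of the smallest heavy cube containing $z$.

Fix a heavy cube $Q$, and let $j\ge1$ be the least integer with $2^{jD/2}\ge2m_Q/e_Q$. Each heavy subcube $j$ levels below $Q$ has $\mu$-mass greater than $e_Q|Q|^{1/2}2^{-jD/2}$. The number of these subcubes is therefore at most $2^{jD/2}m_Q/e_Q\le2^{jD}/2$, and they cover at most half of $Q$. On the rest of $Q$,

$$
\{v(z)/|Q|\}^{1/2}\ge2^{-(j-1)D/2}\ge e_Q/(2m_Q).
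$$

It follows that

$$
|Q|\,e_Q^2/m_Q\le4\int_Qe(z)\{v(z)/|Q|\}^{1/2}\,dz.
$$

For each $z$, the sum of $\{v(z)/|Q|\}^{1/2}$ over the heavy cubes containing $z$ is at most $\sum_{i\ge0}2^{-iD/2}$. By (5.11), the expression (5.13) is at most $C\sigma$.

Thus $E\mathcal T_p(\nu,\mu)\le2^{1-Jp}+C\sigma$, with $C$ independent of $J$. Let $J\to\infty$. □

LEMMA 5.5. *Let $D\ge3$ and $p=D/2$. Let $\mu$ be a fixed probability measure on $\mathbb R^D$, and let $\nu$ be a random one. If $E\Delta(B)^2\le\tau^2\mu(B)$ for every Borel set $B$, then $E\mathcal T_p(\nu,\mu)\le C\tau I(\mu)$.*

PROOF. For $n\in\mathbb Z$, put $A_n=\{2^{n-1}<|x|\le2^n\}$ and $t_n=\mu(A_n)$. Let $\nu^{(n)}$ and $\mu^{(n)}$ be the images of $\nu$ and $\mu$ under $x\mapsto x1_{A_n}(x)$.

Take an optimal coupling of $\nu^{(n)}$ and $\mu^{(n)}$ for each $n$, and retain its restriction to $A_n\times A_n$. The unmatched parts $\nu'$ and $\mu'$ of $\nu$ and $\mu$ have equal mass. The discarded portions of the couplings move mass to or from the origin, so their total cost is $\int|x|^p\,d(\nu'+\mu')$. Couple $\nu'$ and $\mu'$ arbitrarily and use $|x-y|^p\le2^p(|x|^p+|y|^p)$. This gives

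$$
\mathcal T_p(\nu,\mu)\le2^p\sum_n\mathcal T_p(\nu^{(n)},\mu^{(n)}).
$$

For a Borel set $B$, the difference $\nu^{(n)}(B)-\mu^{(n)}(B)$ equals $\Delta(B\cap A_n)$ if $0\notin B$, and $-\Delta(A_n\setminus B)$ if $0\in B$. Its second moment is thus at most $\tau^2\{\mu(B\cap A_n)+t_n1_B(0)\}$. As a function of $B$, this is a measure of total mass $2\tau^2t_n$. Applying Lemma 5.4 on the cube $[-2^{n+1},2^{n+1})^D$, we obtain

$$
E\mathcal T_p(\nu^{(n)},\mu^{(n)})\le C\tau2^{np}t_n^{1/2}.
$$

Finally, $t_n\le\mu(|x|>t)$ for $2^{n-2}<t\le2^{n-1}$, and so $\sum_n2^{np}t_n^{1/2}\le CI(\mu)$. □

### 5.2 *Proof of Theorem* 3.2

By the definition of the maximal correlation,

$$
E\Delta(B)^2=\mathrm{Var}\{P(S\in B\mid V)\}\le\rho(V,S)^2\mu(B).
$$

Apply Lemma 5.5 with $\tau=\rho(V,S)$, and then use (2.1). □

### 5.3 *Proof of Theorem* 3.3

For every Borel set $B$, we have $|\mathrm{Cov}(1_B(S_0),1_B(S_j))|\le\rho(S_0,S_j)\mu(B)$. Condition 2 therefore gives

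$$
E\{\hat\mu_n(B)-\mu(B)\}^2\le\kappa\mu(B)/n.
$$

Apply Lemma 5.5 with $\nu=\hat\mu_n$ and $\tau=(\kappa/n)^{1/2}$. □

## References

Ajtai, M., Komlós, J. and Tusnády, G. (1984). On optimal matchings, *Combinatorica*, **4**, 259–264.

Berkes, I. and Philipp, W. (1979). Approximation theorems for independent and weakly dependent random vectors, *Ann. Probab.*, **7**, 29–54.

Bobkov, S. G. and Ledoux, M. (2021). A simple Fourier analytic proof of the AKT optimal matching theorem, *Ann. Appl. Probab.*, **31**, 2567–2584.

Bradley, R. C. (1983). Approximation theorems for strongly mixing random variables, *Michigan Math. J.*, **30**, 69–81.

Dedecker, J. and Prieur, C. (2004). Coupling for $\tau$-dependent sequences and applications, *J. Theoret. Probab.*, **17**, 861–885.

Dehling, H. (1983). A note on a theorem of Berkes and Philipp, *Z. Wahrsch. Verw. Gebiete*, **62**, 39–42.

Dereich, S., Scheutzow, M. and Schottstedt, R. (2013). Constructive quantization: Approximation by empirical measures, *Ann. Inst. H. Poincaré Probab. Statist.*, **49**, 1183–1203.

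Fournier, N. (2023). Convergence of the empirical measure in expected Wasserstein distance: Non-asymptotic explicit bounds in $\mathbb R^d$, *ESAIM Probab. Stat.*, **27**, 749–775.

Fournier, N. and Guillin, A. (2015). On the rate of convergence in Wasserstein distance of the empirical measure, *Probab. Theory Related Fields*, **162**, 707–738.

Ledoux, M. (2019). On optimal matching of Gaussian samples, *J. Math. Sci.*, **238**, 495–522.

Peligrad, M. (2002). Some remarks on coupling of dependent random variables, *Statist. Probab. Lett.*, **60**, 201–209.

Pisier, G. (2012). Grothendieck's theorem, past and present, *Bull. Amer. Math. Soc.*, **49**, 237–323.

Rio, E. (1995). The functional law of the iterated logarithm for stationary strongly mixing sequences, *Ann. Probab.*, **23**, 1188–1203.

Rüschendorf, L. (1985). The Wasserstein distance and approximation theorems, *Z. Wahrsch. Verw. Gebiete*, **70**, 117–129.

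Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression, *Ann. Statist.*, **10**, 1040–1053.

Truong, Y. K. (1994). Nonparametric time series regression, *Ann. Inst. Statist. Math.*, **46**, 279–293.

Villani, C. (2009). *Optimal Transport: Old and New*, Springer, Berlin.
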